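# Decentralized Control of Coupled Systems with Multiplicative Noises and Unreliable Uplinks: An Exact Stabilizability Criterion under a Generic Rank Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear subsystems that are dynamically coupled along an arbitrary directed graph. Each has a scalar noise multiplying its own state, its own input and the remote input. Each local controller measures only its own state and may send packets to a remote controller over a lossy uplink. The downlink is a perfect broadcast, and there are no links between local controllers. We assume that the input of each neighbor enters the subsystem and satisfies a rank-two condition. This condition is generic when every subsystem has at least two states, even with single inputs. With nondegenerate additive noise, we prove that some decentralized strategy stabilizes the network in mean square if and only if a system of at most $L^2+1$ coupled Riccati equations is solvable, where $L$ is the number of subsystems. Without additive noise, the same equations give the exact infimum of the quadratic cost. The proof shows that the plant can simulate a one-step communication link on all edges at once, with arbitrarily small relative input changes. An example shows that linear strategies can fail when the criterion holds, and that the rank condition cannot be dropped.

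**Index Terms.** Multiplicative noise, coupled subsystems, local and remote controls, nonclassical information, signalling.

## I. Introduction

In a networked control system, several controllers act on one plant while each has only part of the data. Their information is limited by the sensors and by packet losses. The first question about such a system is whether any strategy can stabilize it.

We consider the architecture with $L$ local controllers, one remote controller, lossy uplinks and a perfect downlink. For additive noise, its linear quadratic (LQ) problem was solved in [2], [4], and its stabilization problem in [3]. Qi, Xie and Zhang [1] introduced multiplicative noise and presented the model as a special case of decentralized control of multi-agent systems. In all four papers the subsystems do not act on one another. Here they do. We also allow the uplinks to be absent, so fully decentralized control is included.

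Coupling makes the information pattern nonclassical, as in Witsenhausen's counterexample [5]: a controller is affected by decisions based on data that it does not have. Riccati solutions for coupled networks [7], [8] avoid this by assuming links that are at least as fast as the plant, which gives partial nestedness [6]. Without links and without multiplicative noise, stabilizability is described by fixed modes and by signalling through the plant [9]–[12]. Such signalling has also been used under additive noise [13], [14]. With multiplicative noise, even state feedback has a noise threshold [18]. For a single partially informed controller, linear compensators are characterized in [19], and nonlinear ones can do better [20]. We know of no exact criterion, over all strategies, for coupled networks with multiplicative noise.

The classical signalling arguments meet three difficulties in this setting.

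1. They spend many steps on communication. Under multiplicative noise, each step of delay and each extra input can change the threshold.
2. A weak message is received together with unknown neighbor states and with noise as large as the state itself.
3. The state is unbounded, and the controllers have no common estimate of its size.

We overcome these difficulties under a rank condition on the input matrices (Assumption 1). The contributions are as follows.

1. We solve the LQ problem in which every edge also carries a perfect one-step link (Theorem 1). This gives a lower bound for all strategies.
2. We simulate those links through the plant by a code that needs no common scale (Lemma 3).
3. We deduce that the links do not change the infimal cost when additive noise is absent (Theorem 2), and do not change stabilizability when it is nondegenerate (Theorem 3).

Theorem 1 adapts the information graph of Lamperski and Lessard [7]. Hiding data in the digits of an exactly observed control is due to Bismut [15] and to Sandell and Athans [16]. Cancelling known interference modulo a lattice is taken from information theory [17]. The new step is to make these devices work in one sampling period, on a graph with cycles, through multiplicative noise and at an unknown scale.

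Section II formulates the problem and proves the lower bound. Section III gives the code and the main theorems. Section IV treats special cases, Section V gives examples, and Section VI concludes. The main theorems are proved in the Appendix.

*Notation.* $|\cdot|$ is the Euclidean or Frobenius norm, and $\|Y\|=(E|Y|^2)^{1/2}$. The letter $c$ denotes constants that may change from line to line, and $c_\varepsilon$ may also depend on $\varepsilon$. A vector is *supported in* $S$ if its blocks outside $S$ vanish. $[P]^S$ is the principal block submatrix of $P$ on $S$. Submatrices are padded with zeros when needed. Ties are broken in a fixed order.

## II. The Problem and a Lower Bound

### A. Problem Formulation

Fix a directed graph on $\{1,\dots,L\}$ without self-loops, and let $\mathcal N_i$ be the set of in-neighbors of $i$. Subsystem $i$ obeys

$$
\begin{aligned}
x^i_{k+1}={}&[A^i+w^i_k\bar A^i]x^i_k+[B^i+w^i_k\bar B^i]u^i_k+[B^{i0}+w^i_k\bar B^{i0}]u^0_k\\
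&+\sum_{j\in\mathcal N_i}(A^{ij}x^j_k+B^{ij}u^j_k)+v^i_k .
\end{aligned}\tag{1}
$$

Here $x^i_k\in\mathbb R^{n_i}$, $u^i_k\in\mathbb R^{m_i}$ with $m_i\ge1$, and $u^0_k\in\mathbb R^{m_0}$ with $m_0\ge0$. Without the sum, (1) is the plant of [1].

The variables $w^i_k$, $v^i_k$, $x^i_0$ are centered Gaussian with covariances $1$, $\Sigma_{v^i}\ge0$, $\Sigma_{x^i}>0$. The uplink indicators $\gamma^i_k$ are Bernoulli with success probabilities $p^i\in[0,1]$. All these variables are independent. Put $\Gamma_k=(\gamma^i_k)_i$ and $\sigma_v^2=\sum_i\operatorname{Tr}\Sigma_{v^i}$.

Stack the states in $X$ and the inputs $u^0,\dots,u^L$ in $U$, and let $Z=(X,U)$. With $g^i(Z)=\bar A^ix^i+\bar B^iu^i+\bar B^{i0}u^0$, equation (1) reads

$$X_{k+1}=AX_k+BU_k+\big(w^i_kg^i(Z_k)+v^i_k\big)_{i=1}^L .$$

At time $k$, local controller $i$ observes $x^i_k$ and sends a real vector of its choice, which arrives if $\gamma^i_k=1$. The remote controller then broadcasts $\Gamma_k$, the received packets and $u^0_k$. Finally, the local inputs are chosen. A *strategy* specifies each packet and input as a deterministic Borel function of what the controller concerned has seen so far. For $Q>0$, $R>0$ and $N\le\infty$, let

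$$J_N=\sum_{k=0}^NE\big[X_k^\top QX_k+U_k^\top RU_k\big].$$

**Problem 1.** Determine $\inf J_N$ over all strategies. Decide whether some strategy is *stabilizing*, meaning that $\sup_kE|Z_k|^2<\infty$.

**Assumption 1.** For every $i$ and every $j\in\mathcal N_i$,

$$B^{ij}\ne0\qquad\text{and}\qquad \operatorname{rank}\,[\,B^{ij}\ \ \bar B^i\,]\ge2 .$$

**Remark 1.** If all $n_i\ge2$, Assumption 1 holds outside a proper algebraic subset of the parameters of (1). It does not involve the state matrices, the degrees of the graph or the size of the entries.

### B. Optimal Controls with Links along the Edges

Let $\star=\{0,1,\dots,L\}$ and $\star^+=\star$. For nonempty $S\subset\{1,\dots,L\}$, put

$$S^+=S\cup\{i:\mathcal N_i\cap S\ne\emptyset\},\qquad q^S=\prod_{i\in S}(1-p^i).$$

Let $\mathcal S$ consist of $\star$ and all the sets $\{i\},\{i\}^+,\{i\}^{++},\dots$. It has at most $L^2+1$ members.

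Label the primitive variables by pairs $\ell=(i,t)$, with $\omega^{(i,0)}=x^i_0$ and $\omega^{(i,t)}=(w^i_{t-1},v^i_{t-1})$ for $t\ge1$. Suppose that data could cross one edge per step. The controllers that know $\omega^\ell$ before and after the uplink transmissions at time $k\ge t$ would then form the sets

$$
\bar S^\ell_k=\begin{cases}\{i\},&k=t,\\ (S^\ell_{k-1})^+,&k>t,\end{cases}\qquad
S^\ell_k=\begin{cases}\star,&\gamma^j_k=1\text{ for some local }j\in\bar S^\ell_k,\\ \bar S^\ell_k,&\text{otherwise.}\end{cases}
$$

Both sets are empty for $k<t$. Define

$$\mathcal F^j_k=\sigma\big(\Gamma_{0:k},\ \omega^\ell 1_{\{j\in S^\ell_k\}}\text{ for all }\ell\big),\qquad \bar{\mathcal F}^j_k=\sigma\big(\Gamma_{0:k-1},\ \omega^\ell 1_{\{j\in \bar S^\ell_k\}}\text{ for all }\ell\big).$$

A *linked control* is a family of square-integrable inputs with $u^j_k$ measurable for $\mathcal F^j_k$, $j=0,\dots,L$. These $\sigma$-algebras do not depend on the control.

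**Lemma 1.** Under a linked control, $x^j_k$ is $\bar{\mathcal F}^j_k$-measurable. Every strategy with square-integrable inputs generates a linked control.

*Proof.* For a local $j$ and $l\in\mathcal N_j\cup\{0,j\}$, the definitions give

$$\mathcal F^l_{k-1}\subset\bar{\mathcal F}^j_k\subset\mathcal F^j_k,\qquad \mathcal F^0_{k-1}\subset\mathcal F^0_k\subset\mathcal F^j_k .$$

Also, $\omega^{(j,k)}$ is $\bar{\mathcal F}^j_k$-measurable, and $\gamma^j_kY$ is $\mathcal F^0_k$-measurable whenever $Y$ is $\bar{\mathcal F}^j_k$-measurable. By induction on $k$, the state and the packet of $j$ are $\bar{\mathcal F}^j_k$-measurable, the broadcast is $\mathcal F^0_k$-measurable, and $u^j_k$ is $\mathcal F^j_k$-measurable. ∎

For $S\in\mathcal S$, let $A^S,B^S$ be the submatrices of $A,B$ with block rows $S^+$ and block columns $S$. Write $g^i(Z)=\bar A^{iS}X+\bar B^{iS}U$ for $Z$ supported in $S$. Starting from $H^S_{N+1}=0$, define the coupled Riccati equations (CREs)

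$$
\begin{aligned}
H^S_k&=[Q]^S+(A^S)^\top M^{S^+}_{k+1}A^S+\sum_i(\bar A^{iS})^\top M^{\{i\}}_{k+1}\bar A^{iS}-(\Psi^S_k)^\top(\Lambda^S_k)^{-1}\Psi^S_k,\\
\Lambda^S_k&=[R]^S+(B^S)^\top M^{S^+}_{k+1}B^S+\sum_i(\bar B^{iS})^\top M^{\{i\}}_{k+1}\bar B^{iS},\\
\Psi^S_k&=(B^S)^\top M^{S^+}_{k+1}A^S+\sum_i(\bar B^{iS})^\top M^{\{i\}}_{k+1}\bar A^{iS},\\
M^S_k&=q^SH^S_k+(1-q^S)[H^\star_k]^S\quad(S\ne\star),\qquad M^\star_k=H^\star_k .
\end{aligned}\tag{2}
$$

The *algebraic CREs* are (2) without time indices. For $Z,Z'$ supported in $S$, put

$$
\begin{aligned}
\mathcal Q^S_k(Z,Z')={}&X^\top QX'+U^\top RU'+(AX+BU)^\top M^{S^+}_{k+1}(AX'+BU')\\
&+\sum_ig^i(Z)^\top M^{\{i\}}_{k+1}g^i(Z').
\end{aligned}
$$

By backward induction, $\Lambda^S_k>0$, $H^S_k\ge0$, and

$$X^\top H^S_kX=\min_U\mathcal Q^S_k(Z,Z).\tag{3}$$

The minimizer is $U=K^S_kX$, where $K^S_k=-(\Lambda^S_k)^{-1}\Psi^S_k$.

We now define a trajectory $Z^*$ recursively. Its innovations are

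$$\xi^{(i,0)}=x^i_0,\qquad \xi^{(i,t)}=w^i_{t-1}g^i(Z^*_{t-1})+v^i_{t-1}.$$

For $\ell=(i,t)$, let $X^\ell_t$ equal $\xi^\ell$ in block $i$ and zero elsewhere. For $k\ge t$, set

$$U^\ell_k=K^{S^\ell_k}_kX^\ell_k,\qquad X^\ell_{k+1}=AX^\ell_k+BU^\ell_k,\qquad Z^*_k=\sum_{\ell:\,t\le k}Z^\ell_k .\tag{4}$$

Then $Z^*$ satisfies (1). The vector $X^\ell_k$ is supported in $\bar S^\ell_k$, and $U^\ell_k$ is supported in $S^\ell_k$. They are linear in $\xi^\ell$, with coefficients determined by $\Gamma_{0:k-1}$ and $\Gamma_{0:k}$, respectively. The inclusions in the proof of Lemma 1 show inductively that $\xi^\ell1_{\{j\in S^\ell_k\}}$ is $\mathcal F^j_k$-measurable. Hence $U^*$ is a linked control.

**Theorem 1.** Let $N<\infty$ and

$$J^\circ_N=\sum_i\Big[\operatorname{Tr}(M^{\{i\}}_0\Sigma_{x^i})+\sum_{k=0}^N\operatorname{Tr}(M^{\{i\}}_{k+1}\Sigma_{v^i})\Big].$$

Every linked control satisfies

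$$J_N=J^\circ_N+\sum_{k=0}^N\Big(\|Q^{1/2}(X_k-X^*_k)\|^2+\|R^{1/2}(U_k-U^*_k)\|^2\Big).\tag{5}$$

In particular, $J_N\ge J^\circ_N$ for every strategy.

*Proof.* Let $Z$ be generated by a linked control. Given the whole sequence $\Gamma$ and all primitives other than $\omega^\ell$, the innovation $\xi^\ell$ has mean zero. Lemma 1 therefore gives the following property.

**(O)** Given $\Gamma$, the innovation $\xi^\ell$ is orthogonal to $x^j_k$ for $j\notin\bar S^\ell_k$, and to $u^j_k$ for $j\notin S^\ell_k$.

Define

$$W_k=\sum_{\ell:\,t\le k}E\big[(X^\ell_k)^\top H^{S^\ell_k}_kX_k\big]=\sum_{\ell:\,t\le k}E\big[(X^\ell_k)^\top M^{\bar S^\ell_k}_kX_k\big].$$

For the second equality, restrict $X_k$ to $\bar S^\ell_k$ by (O). Then average over $\Gamma_k$, which is independent of $(X^\ell_k,X_k,\bar S^\ell_k)$.

Evaluate $W_{k+1}$ by the second expression. In the terms with $t\le k$, we may replace $X_{k+1}$ by $AX_k+BU_k$. The new label $(i,k+1)$ contributes

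$$E\big[g^i(Z^*_k)^\top M^{\{i\}}_{k+1}g^i(Z_k)\big]+\operatorname{Tr}(M^{\{i\}}_{k+1}\Sigma_{v^i}).$$

Add $E[X_k^{*\top}QX_k+U_k^{*\top}RU_k]$ and expand $Z^*_k$ by (4). By (O), the terms belonging to $\ell$ sum to $E\,\mathcal Q^S_k(Z^\ell_k,Z_k|_S)$, where $S=S^\ell_k$ and $Z_k|_S$ is the restriction to $S$. Since $U^\ell_k$ attains the minimum in (3), this equals $E[(X^\ell_k)^\top H^S_kX_k]$. Thus

$$E[X_k^{*\top}QX_k+U_k^{*\top}RU_k]+W_{k+1}=W_k+\sum_i\operatorname{Tr}(M^{\{i\}}_{k+1}\Sigma_{v^i}).\tag{6}$$

We have $W_0=\sum_i\operatorname{Tr}(M^{\{i\}}_0\Sigma_{x^i})$ and $W_{N+1}=0$. Summing (6) shows that the weighted inner product of $Z^*$ with every linked trajectory, including $Z^*$ itself, equals $J^\circ_N$. This gives (5). ∎

## III. Optimal Cost and Stabilization by Signalling through the Plant

Assumption 1 is in force throughout this section. The controllers are temporarily allowed a shared random seed, which is removed in the Appendix.

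Consider one step of (1), and write $x^i_+$ for the next state. Controller $j$ holds a data vector $\theta^j\in\mathbb R^D$, with $D$ fixed but arbitrary. Its entries include $x^j$, $u^0$ and a nominal input $\bar u^j$. The aim is to convey $\theta^j$ to all out-neighbors of $j$ with an input close to $\bar u^j$.

Put $s^{ij}=A^{ij}x^j+B^{ij}u^j$, which controller $j$ knows. Controller $i$ knows $g^i=g^i(Z)$. By subtracting known terms from $x^i_+$, it obtains

$$y^i=\sum_{j\in\mathcal N_i}s^{ij}+w^ig^i+v^i .\tag{7}$$

Call a node with $\mathcal N_i\neq\emptyset$ *type I* if $\bar B^i\ne0$, and *type II* otherwise. Choose unit vectors $\nu^j\in\mathbb R^{m_j}$ such that, on every edge, $b^{ij}=B^{ij}\nu^j$ is nonzero and, for type I, is linearly independent of $\bar b^i=\bar B^i\nu^i$. By Assumption 1 each requirement excludes only a proper algebraic set, so they can all be met.

For type I, choose row vectors $e^i,f^i$ with

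$$e^i\bar b^i=0,\qquad f^i\bar b^i=1,\qquad e^ib^{ij}\ne0\quad(j\in\mathcal N_i).$$

For type II, put $e^i=0$ and choose $C^i\in\mathbb R^{2\times n_i}$ such that every $C^iB^{ij}$ has rank two. In both cases let

$$\phi^i=e^i(\bar A^ix^i+\bar B^i\bar u^i+\bar B^{i0}u^0).$$

This is a linear function of $\theta^i$. It equals $e^ig^i$ as long as $u^i-\bar u^i$ is a multiple of $\nu^i$.

We first construct a code for data of known size.

**Lemma 2.** For each $\eta\in(0,1)$ there are $\delta(\eta)\in(0,\eta)$, encoders and decoders, using a shared random variable $\chi$, with the following properties.

(a) The encoder of $j$ maps data with $|\theta^j|\le1$ and a starting input $\tilde u^j\in\bar u^j+[-1,1]\nu^j$ to an input with $|u^j-\tilde u^j|\le\eta$.

(b) The decoder of $i$ maps $(\theta^i,\tilde u^i,u^i,x^i_+)$ to estimates $\hat\theta^{ij}$, $j\in\mathcal N_i$. Suppose that each $l\in\mathcal N_i\cup\{i\}$ either uses its encoder or is *silent*, meaning that $|\theta^l|,|u^l|\le\delta$. Suppose also that

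$$|\phi^i|\notin(\delta,\eta),\qquad |w^i|\le1/\eta,\qquad |v^i|\le\delta .$$

Then $|\hat\theta^{ij}-\theta^j|\le\eta$ for all $j\in\mathcal N_i$, unless $\chi$ lies in an exceptional set that depends only on $\theta^i$ and has probability at most $\eta$.

*Proof.* Number the points of a finite $\eta$-net of the unit ball of $\mathbb R^D$ by $0,\dots,n_*-1$, giving the origin the number $0$. Let $\iota_j$ be $n_*^{\,j-1}$ times the number of the net point nearest to $\theta^j$. For a silent controller that does not use its encoder, put $\iota_j=0$. The base-$n_*$ digits of $\iota=\sum_{j\in\mathcal N_i}\iota_j$ determine all the required estimates. Fix a prime $\Pi>\max(n_*^L,1/\eta)$. It suffices to recover $\iota$ modulo $\Pi$.

The encoders adjust their inputs in a fixed finite sequence of stages. These are internal computations within one sampling instant, and each controller uses only its own data. Each stage has a budget $\alpha$ that bounds the change of any input in that stage. The first budget is $\eta/2$. The next budget $\alpha'\le\alpha/2$ is chosen after the present stage has been designed, and $\delta$ is the budget left after the last stage.

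Thus (a) holds, and all changes after a given stage total at most $2\alpha'$. All inputs stay in the ball of radius three, so $|e^ig^i|$, $|f^ig^i|$ and $|C^ig^i|$ are at most a constant $c$. We treat the type I receivers one after another, and then the type II receivers.

*Type I: steering stage.* Choose a finite set $\mathcal M$ that is $(\alpha/c)$-dense in $[-c/\eta,c/\eta]$ and avoids the numbers $f^ib^{ij}/e^ib^{ij}$. Put

$$\mathcal H^i=\{e^i\}\cup\{f^i-\mu e^i:\mu\in\mathcal M\}.$$

Then $hb^{ij}\ne0$ for all $h\in\mathcal H^i$ and $j\in\mathcal N_i$. So far $u^i$ has moved only along $\nu^i$, so $e^ig^i=\phi^i$.

If $|\phi^i|<\eta$, controller $i$ selects $h^*=e^i$ and does nothing. Otherwise it selects $h^*=f^i-\mu e^i$ with $\mu$ nearest to $f^ig^i/\phi^i$, so that $|h^*g^i|\le\alpha$. It subtracts $(h^*g^i)\nu^i$ from its input. Since $h^*\bar b^i=1$, this makes $h^*g^i=0$.

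*Type I: writing stages.* The neighbors do not know $h^*$, so there is one stage for every $h\in\mathcal H^i$. In this stage let $\Delta=\alpha\min_{j\in\mathcal N_i}|hb^{ij}|$. Each $j\in\mathcal N_i$ moves its input along $\nu^j$, by at most $\alpha$, to obtain

$$hs^{ij}\equiv\Delta\,\iota_j/\Pi\pmod\Delta .$$

Controller $i$ does not move in any of these stages, because there are no self-loops.

Consider the stage with $h=h^*$. Every later change of a neighbor's input, and every change of $u^i$ after steering, is covered by the remaining total budget $2\alpha'$. Under the hypotheses of (b), $|h^*g^i|\le\delta$ just after steering. If $i$ is silent, then $g^i$ itself is of order $\delta$. Silent neighbors and $v^i$ also contribute terms of order $\delta\le\alpha'$.

By (7), $h^*y^i$ is therefore within $c'\alpha'$ of $\Delta\iota/\Pi$ modulo $\Delta$, where $c'$ depends only on the system, $h$ and $\eta$. After each writing stage, choose $\alpha'$ with $c'\alpha'<\Delta/(2\Pi)$. Rounding then recovers $\iota$.

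*Type II: one stage.* Let $\chi$ be uniform on $\{0,\dots,\Pi-1\}^2$. Choose $\Delta>0$ so small that each $j\in\mathcal N_i$ can obtain, within its budget,

$$C^is^{ij}\equiv\Delta\,\iota_j\chi/\Pi\pmod{\Delta\mathbb Z^2}.$$

Here $g^i$ depends only on $\theta^i$. For an integer $n$, the $(n+1)^2$ numbers $z^\top C^ig^i$ with $z\in\{0,\dots,n\}^2$ lie in an interval of length $O(n)$. Hence two of them differ by $O(1/n)$. For $n$ large enough, uniformly in $\theta^i$, there is thus a primitive $z\in\mathbb Z^2$ with entries bounded by $n$ and

$$|z^\top C^ig^i|\le\eta\Delta/(4\Pi).$$

For sufficiently small $\alpha'$, the number $z^\top C^iy^i$ is then at distance less than $\Delta/(2\Pi)$ from $\Delta\iota\,z^\top\chi/\Pi$ modulo $\Delta$. Rounding recovers $\iota$ unless $z^\top\chi\equiv0\pmod\Pi$. Since $z$ is primitive, this has probability $1/\Pi<\eta$. ∎

Next we remove the knowledge of the scale. A randomly placed gap separates the controllers into those of comparable size and those that are silent. A randomly shifted grid makes the former agree on a unit.

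**Lemma 3.** For each $\varepsilon\in(0,1)$ there are encoders and decoders, using a shared seed independent of the noises, such that for all data $\theta^1,\dots,\theta^L$ and all edges,

$$|u^j-\bar u^j|\le\varepsilon|\theta^j|,\qquad E|\hat\theta^{ij}-\theta^j|^2\le\varepsilon^2\max_l|\theta^l|^2+c_\varepsilon\sigma_v^2 .\tag{8}$$

Apart from the seed, $u^j$ depends only on $\theta^j$, and $\hat\theta^{ij}$ depends only on $(\theta^i,x^i_+)$. The code and $c_\varepsilon$ do not depend on the covariances.

*Proof.* We choose a large $\Omega\ge1$ and then a large integer $K$. Starting from $\beta_1=K^{-2}$, define for $\kappa=1,\dots,K$

$$\Theta_\kappa=\beta_\kappa^{-2K},\qquad \eta_\kappa=\beta_\kappa/\Theta_\kappa,\qquad \beta_{\kappa+1}=\delta(\eta_\kappa)/2 .$$

The seed consists of independent uniform variables $\kappa\in\{1,\dots,K\}$, $\tau\in[0,1)$ and $\zeta^j\in[-1,1]$, together with the variable $\chi$ of Lemma 2 for $\eta_\kappa$. For $t>0$, let $\sigma(t)$ be the least point of the grid $\{\Theta_\kappa^{n+\tau}:n\in\mathbb Z\}$ that is at least $t$.

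*Encoder.* If $\theta^j=0$, take $u^j=0$. Otherwise put

$$\tilde u^j=\bar u^j+\tfrac\varepsilon2|\theta^j|\zeta^j\nu^j$$

and apply the encoder of Lemma 2 with accuracy $\eta_\kappa$, measuring all vectors in units of $\sigma(|\theta^j|)$. The additional change is at most $\eta_\kappa\Theta_\kappa|\theta^j|\le\beta_1|\theta^j|$. This proves the first inequality when $\beta_1\le\varepsilon/2$.

*Decoder.* Put $\rho=|\theta^i|+|x^i_+|$. Apply the decoder of Lemma 2 in units of $\sigma(\rho)$, and project each estimate onto the ball of radius $\Omega\rho$. If $\rho=0$, output zero.

Let $r=\max_{l\in\mathcal N_i\cup\{i\}}|\theta^l|$. We always have

$$|\hat\theta^{ij}-\theta^j|\le r+\Omega\rho,\qquad \rho\le c(1+|w^i|)r+|v^i| .\tag{9}$$

This settles the case $r=0$. On the event $|v^i|>\beta_{K+1}r$, the error is at most $c_\varepsilon(1+|w^i|)|v^i|$, which gives the last term of (8). From now on we work on the complementary event, with $r>0$.

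Let $\mathcal E_1=\{\rho<r/\Omega\}$. On this event the error is at most $2r$. It is empty if $r=|\theta^i|$. Otherwise $r=|\theta^l|$ for a neighbor $l$. Up to an error of at most $c(1+|w^i|)\beta_1r$, the state $x^i_+$ is then $\frac\varepsilon2r\zeta^lb^{il}$ plus a vector that does not involve $\zeta^l$. Conditioning on everything except $\zeta^l$ gives

$$\Pr(\mathcal E_1)\le c(\Omega^{-1}+\beta_1)/\varepsilon .$$

Let $\mathcal E_2$ be the union of the following four events.

1. One of the at most $L+1$ numbers $|\phi^i|/r$ and $|\theta^l|/r$, $l\in\mathcal N_i\cup\{i\}$, lies in $[\beta_{\kappa+1},\beta_\kappa)$.
2. The grid meets $[\beta_\kappa r,r/\beta_\kappa]$.
3. $|w^i|>K$.
4. $\chi$ is exceptional for the data $\theta^i/\sigma(r)$.

The $K$ possible intervals in the first event are disjoint, so its probability is at most $(L+1)/K$. Each of the others has probability at most $1/K$. By (9) and the Cauchy–Schwarz inequality, $\mathcal E_2$ contributes at most $c\,\Omega^2K^{-1/2}r^2$ to the mean-square error.

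Outside $\mathcal E_1\cup\mathcal E_2$, and for large $K$, we have $\rho\in[\beta_\kappa r,r/\beta_\kappa]$. So the decoder and all $l\in\mathcal N_i\cup\{i\}$ with $|\theta^l|\ge\beta_\kappa r$ use the same unit $\sigma=\sigma(r)\in[r,\Theta_\kappa r]$. The other $l$ satisfy $|\theta^l|,|u^l|\le2\beta_{\kappa+1}r\le\delta(\eta_\kappa)\sigma$, so they are silent in this unit.

Likewise, $|\phi^i|/\sigma$ is either at least $\eta_\kappa$ or at most $\delta(\eta_\kappa)$. The noise bounds of Lemma 2 also hold. The error before projection is therefore at most $\eta_\kappa\sigma\le\beta_1r$. Projection does not increase it, because $|\theta^j|\le r\le\Omega\rho$.

In total, the coefficient of $r^2$ is at most

$$\beta_1^2+c(\Omega^{-1}+\beta_1)/\varepsilon+c\,\Omega^2K^{-1/2}.$$

Choosing $\Omega$ and then $K$ makes it at most $\varepsilon^2$. ∎

**Lemma 4.** Fix $N<\infty$ and any gains $K^S_k$ in (4). For each $\varepsilon>0$ there is a strategy with a shared seed such that

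$$\|Z_k-Z^*_k\|\le\varepsilon\|X_0\|+c_\varepsilon\sigma_v,\qquad 0\le k\le N .$$

This holds for every square-integrable $X_0$ independent of the noises, channels and seed.

*Proof.* Suppose first that the links exist. Each controller keeps a table with one slot for every label with $t\le N$, and empty slots are zero. At time $k$, controller $i$ does the following.

1. It fills the missing slots $\ell$ with $t<k$ and $i\in\bar S^\ell_k$ from its in-neighbors' previous tables.
2. It computes $\xi^{(i,k)}$ as $x^i_k$ minus block $i$ of $\sum_{\ell:\,t<k}X^\ell_k$. Only slots that it now holds are needed.
3. It sends its table on the uplink. When a label first has $S^\ell_k=\star$, all controllers adopt the value in the same broadcast packet.
4. It computes its nominal input from (4), as does the remote controller.

With exact links this produces $Z^*$.

Without links, let $\theta^i_k$ consist of the table, $x^i_k$, $u^0_k$ and the nominal input. Convey it by Lemma 3 with accuracy $\varepsilon'$ and a fresh seed at each step. Let $\theta_k$ be the stacked data, and let $\theta^*_k$ be its value with exact links.

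The vector $\theta_{k+1}$ is linear in $\theta_k$, the input changes, the decoding errors and the additive noises. The coefficients are bounded functions of $\Gamma$, except for the factors $w^i_k$. These multiply only $\theta_k$ and the input changes, of which they are independent. Applying (8) conditionally on the past gives

$$\|\theta_{k+1}-\theta^*_{k+1}\|\le c\|\theta_k-\theta^*_k\|+c\varepsilon'\|\theta^*_k\|+c_{\varepsilon'}\sigma_v ,$$

with $c$ independent of $\varepsilon'$. Moreover, $\theta_0=\theta^*_0$ and $\|\theta^*_k\|\le c(\|X_0\|+\sigma_v)$. Iterate $N$ times and take $\varepsilon'$ small. ∎

We can now state the main results.

**Theorem 2.** Let Assumption 1 hold. For $N<\infty$ and $\varepsilon>0$,

$$J^\circ_N\le\inf J_N\le J^\circ_N+\varepsilon E|X_0|^2+c_\varepsilon\sigma_v^2 ,$$

where the infimum is over all strategies, and $c_\varepsilon$ may depend on $N$ but not on the covariances. If there is no additive noise, then

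$$\inf J_N=\sum_i\operatorname{Tr}(M^{\{i\}}_0\Sigma_{x^i}),\qquad \inf J_\infty=\lim_{N\to\infty}J^\circ_N\in[0,\infty].$$

**Theorem 3.** Let Assumption 1 hold and let all $\Sigma_{v^i}>0$. The following are equivalent.

(i) There is a stabilizing strategy.

(ii) There is a stabilizing linked control.

(iii) The algebraic CREs have a positive semidefinite solution.

The implications (i) ⇒ (ii) ⇒ (iii) do not need Assumption 1.

*Proof of Theorems 2 and 3.* See the Appendix. ∎

**Remark 2.** The strategies are nonlinear, and the constants $c_\varepsilon$ are very large. They establish what is possible and are not offered as practical designs. We do not claim that the infimum is attained, or that it equals $J^\circ_N$ for a coupled network with additive noise.

## IV. Discussions

### A. No Communication

Let $p^i=0$ for all $i$ and $m_0=0$. Then $u^i_k$ is a function of $x^i_0,\dots,x^i_k$ alone, and $M^S=H^S$.

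**Corollary 1.** Under the hypotheses of Theorem 3, the network can be stabilized without communication if and only if there are matrices $H^S\ge0$, $S\in\mathcal S\setminus\{\star\}$, such that

$$X^\top H^SX=\min_U\Big\{X^\top QX+U^\top RU+(AX+BU)^\top H^{S^+}(AX+BU)+\sum_{i\in S}g^i(Z)^\top H^{\{i\}}g^i(Z)\Big\},$$

where $X$ and $U$ are supported in $S$.

*Proof.* These are the algebraic CREs other than the one for $\star$. By monotonicity, a solution bounds the corresponding iterates of (2). Step 2 of the Appendix then yields a solution of the whole system. ∎

For the complete graph, the linked pattern is one-step delayed sharing. Thus, under these hypotheses, exchanging all data with a delay of one step stabilizes no more networks than exchanging none.

### B. Decoupled Subsystems

If there are no edges, Assumption 1 is void and $\mathcal S=\{\star,\{1\},\dots,\{L\}\}$. The procedure in Lemma 4 needs no links. Let $\hat X_k$ be the sum of the $X^\ell_k$ with $S^\ell_k=\star$. Grouping the terms of (4) gives the following.

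**Corollary 2.** Without edges, the minimum of $J_N$, $N<\infty$, is $J^\circ_N$, also with additive noise. It is attained by $\hat U_k=K^\star_k\hat X_k$ and

$$u^0_k=\hat u^0_k,\qquad u^i_k=\hat u^i_k+K^{\{i\}}_k(x^i_k-\hat x^i_k).$$

Here $\hat x^i_0=\gamma^i_0x^i_0$. Later, $\hat x^i_{k+1}$ equals $x^i_{k+1}$ if $\gamma^i_{k+1}=1$, and block $i$ of $A\hat X_k+B\hat U_k$ otherwise.

**Remark 3.** This law sends only the state, so it is admissible in [1]. Our equations are symmetric and reduce to those of [2] for additive noise. They differ from those of [1], where the local gain uses a separate local recursion in place of $[H^\star_k]^{\{i\}}$. The stationarity condition in [1] is conditioned on the pooled information of all controllers. No result of [1] is used here.

## V. Examples

Take $L=2$, $p^1=p^2=0$ and $m_0=0$. Let $x^1=(a,b,c)$ and $x^2=(f,y)$, with these five components and both inputs in $\mathbb R^d$. Consider

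$$
\begin{aligned}
a_{k+1}&=w^1_kc_k,& b_{k+1}&=a_k+w^1_ku^1_k,& c_{k+1}&=\lambda b_k+u^2_k,\\
f_{k+1}&=c_k,& y_{k+1}&=u^1_k+w^2_kf_k,
\end{aligned}\tag{10}
$$

with standard additive noise added to every equation. Assumption 1 holds exactly when $d\ge2$. For $d=1$ it fails only on the edge from 1 to 2, where the rank is one.

**Proposition 1.** For every $d$ and $\lambda$, the algebraic CREs of (10) have a positive semidefinite solution. Moreover:

(a) If $d\ge2$ and $|\lambda|>1$, there is a stabilizing strategy, but no affine strategy is stabilizing, even with time-varying gains and unlimited memory.

(b) If $d=1$ and $|\lambda|>\sqrt2$, no strategy is stabilizing.

*Proof.* The linked control $u^1_k=0$, $u^2_k=-\lambda a_{k-1}$, with $u^2_0=0$, leaves only additive noise in $c_{k+1}$ for $k\ge1$. It is stabilizing. Theorem 3 gives solvability of the CREs and the existence claim in (a).

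For the negative claims, fix $k$ and a strategy with square-integrable inputs. Let $\mathcal G$ be generated by $X_0$, all additive noises, $w^1_{0:k-1}$ and $w^2_{0:k}$. Then $u=u^1_{k+1}$ is determined by $\mathcal G$ and $w^1_k$. Everything that controller 2 has seen by time $k+2$ is $\mathcal G$-measurable, except $y_{k+2}$. Up to $\mathcal G$-measurable terms,

$$y_{k+2}=u+w^2_{k+1}f_{k+1},\qquad c_{k+3}=\lambda\,(w^1_kc_k+w^1_{k+1}u)+u^2_{k+2}.\tag{11}$$

(a) Let $\Sigma_k=E[c_kc_k^\top]>0$. By linear regression, write $u=Gw^1_kc_k+u'$ with $u'$ orthogonal to $w^1_kc_k$. For an affine strategy, $u^2_{k+2}$ is $-\lambda Fy_{k+2}$ plus a $\mathcal G$-measurable term. By (11), $c_{k+3}/\lambda$ is the sum of

$$(I-FG)w^1_kc_k,\qquad -Fw^2_{k+1}f_{k+1},\qquad w^1_{k+1}u$$

and a remainder, and these four terms are mutually orthogonal. Since $E[f_{k+1}f_{k+1}^\top]\ge\Sigma_k$,

$$\lambda^{-2}\Sigma_{k+3}\ge(I-FG)\Sigma_k(I-FG)^\top+F\Sigma_kF^\top+G\Sigma_kG^\top .$$

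Change coordinates so that $\Sigma_k=I$. Completing the square in $F$ bounds the right side below by $Y^{-1}+GG^\top$, where $Y=I+G^\top G\ge I$. This matrix has determinant $\det(I+G^\top YG)/\det Y\ge1$. Hence $\det\Sigma_{k+3}\ge\lambda^{2d}\det\Sigma_k$, and the second moments diverge.

(b) Given $\mathcal G$, (11) describes the transmission of a Gaussian source of variance $c_k^2$ by one use of a Gaussian channel. The noise variance is $f_{k+1}^2$ and the power is $P=E[u^2\mid\mathcal G]$. Distortion $\mathcal D$ requires at least $\frac12\log(c_k^2/\mathcal D)$ nats, while the channel carries at most $\frac12\log(1+P/f_{k+1}^2)$ nats [21, Chs. 9, 10]. With $m=\min(c_k^2,f_{k+1}^2)$, it follows that

$$\lambda^{-2}E[c_{k+3}^2\mid\mathcal G]\ge\frac{c_k^2}{1+P/f_{k+1}^2}+P\ge\frac{m}{1+P/m}+P\ge m .$$

Now $f_{k+1}$ is $c_k$ plus independent symmetric noise, so $Em\ge\frac12Ec_k^2$. Thus $Ec_{k+3}^2\ge\frac12\lambda^2Ec_k^2$, which diverges. ∎

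**Remark 4.** Solvability of the CREs and statement (b) remain true, with the same proofs, if $u^1$ is deleted from the equation for $y$. The edge from 1 to 2 then has state coupling only. So the criterion does not extend to all networks with such edges.

## VI. Conclusion

Under a generic rank condition, mean-square stabilizability of the coupled network (1) with nondegenerate additive noise is decided by coupled Riccati equations indexed by the balls of the graph. Without additive noise, the same equations give the infimal LQ cost. The reason is that the plant can serve as a one-step communication network despite the multiplicative noise. We have not determined the exact cost with additive noise, a criterion for networks that violate Assumption 1, or the effect of noise that multiplies the coupling terms.

## Appendix: Proof of Theorems 2 and 3

*Step 1: finite horizon.* The lower bound is Theorem 1. For each fixed seed, the strategy of Lemma 4 is deterministic, and by (8) and (9) its inputs are square-integrable. So (5) applies to it. By Lemma 4, the average of $J_N-J^\circ_N$ over the seed can be made at most $\varepsilon E|X_0|^2+c_\varepsilon\sigma_v^2$. Some seed does at least as well as the average. This proves Theorem 2 for $N<\infty$.

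*Step 2: convergence of the CREs.* Let $H^S(n)$ and $M^S(n)$ be the $n$-th iterates of (2) from zero. By (3), they are nondecreasing in $n$. We claim that for $S\subset T$ in $\mathcal S$,

$$[H^T(n)]^S\le H^S(n),\qquad [M^T(n)]^S\le M^S(n).\tag{12}$$

The second inequality at $n$, applied to $S^+\subset T^+$, gives the first at $n+1$ by (3). The first gives the second at the same index. This is immediate for $T=\star$. For other $T$, it follows from $q^T\le q^S$ and

$$[M^T-H^\star]^S=q^T[H^T-H^\star]^S\le q^S\big(H^S-[H^\star]^S\big)=M^S-[H^\star]^S .$$

Suppose that every sequence $M^{\{i\}}(n)$ is bounded. By (12), all diagonal blocks of the positive semidefinite matrices $M^S(n)$ are bounded, and hence so are these matrices. Taking $U=0$ in (3) bounds $H^S(n)$. The iterates therefore converge. Since $\Lambda^S\ge[R]^S>0$, the limit solves the algebraic CREs.

*Step 3: necessity.* Lemma 1 gives (i) ⇒ (ii). Under (ii), Theorem 1 gives

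$$\sum_{n=0}^N\sum_i\operatorname{Tr}\big(M^{\{i\}}(n)\Sigma_{v^i}\big)\le c(N+1)\qquad\text{for all }N .$$

The summands are nondecreasing and $\Sigma_{v^i}>0$, so the $M^{\{i\}}(n)$ are bounded. Step 2 gives (iii).

*Step 4: a contracting block.* Assume (iii), and use the gains of that solution in (4). Identity (6) holds with the constant matrices $H^S,M^S$. Take $Z=Z^*$. Distinct innovations are orthogonal given $\Gamma$, so $W_k\ge0$. Without additive noise, (6) therefore gives

$$\sum_{k\ge0}E[X_k^{*\top}QX^*_k+U_k^{*\top}RU^*_k]\le\sum_i\operatorname{Tr}(M^{\{i\}}\Sigma_{x^i}).\tag{13}$$

In that case $Z^*_k=\Phi_kX_0$, where the matrix $\Phi_k$ depends only on $w$ and $\Gamma$. Taking $\Sigma_{x^i}=I$ in (13) shows that $c_0^2=\sum_kE|\Phi_k|^2$ is finite. Additive noise adds to $Z^*_k$ a term whose norm is at most a constant, depending on $k$, times $\sigma_v$.

Given $\varepsilon\in(0,1/7]$, choose $N\ge1$ with $E|\Phi_N|^2\le\varepsilon^2$. Apply Lemma 4 with accuracy $\varepsilon/\sqrt N$. For every square-integrable initial state independent of the subsequent randomness,

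$$\|X_N\|\le2\varepsilon\|X_0\|+c_\varepsilon\sigma_v,\qquad \Big(\sum_{k<N}\|Z_k\|^2\Big)^{1/2}\le(c_0+\varepsilon)\|X_0\|+c_\varepsilon\sigma_v .\tag{14}$$

Restart this strategy every $N$ steps with empty tables and a fresh seed. Then (14) applies to every block.

*Step 5: sufficiency.* Take $\varepsilon=1/7$. We fix the seeds one block at a time. Once the earlier seeds are fixed, the law of $X_{nN}$ is determined. By Markov's inequality, some seed for block $n$ makes both $E|X_{(n+1)N}|^2$ and $\sum_{k=nN}^{(n+1)N-1}E|Z_k|^2$ at most three times their averages over that seed. With this choice,

$$E|X_{(n+1)N}|^2\le\tfrac{24}{49}E|X_{nN}|^2+c\,\sigma_v^2 .$$

The second inequality of (14) then bounds $E|Z_k|^2$ uniformly in $k$. The resulting strategy is deterministic and stabilizing. This proves Theorem 3.

*Step 6: infinite horizon without additive noise.* Let $J^\circ_\infty=\lim_NJ^\circ_N$. Theorem 1 gives $\inf J_\infty\ge J^\circ_\infty$, so suppose that $J^\circ_\infty$ is finite. Since $\Sigma_{x^i}>0$, Step 2 gives a solution of the algebraic CREs for which the right side of (13) equals $J^\circ_\infty$.

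Use this solution in Step 4. By (13) and Lemma 4, the first block costs at most $(\sqrt{J^\circ_\infty}+c\varepsilon)^2$. By (14), all later blocks together cost at most $c\sum_{n\ge1}(2\varepsilon)^{2n}$. Here $c$ is independent of $\varepsilon$. Fix a sequence of seeds whose cost is at most the average, and let $\varepsilon\to0$. This completes the proof of Theorem 2. ∎

## References

[1] Q. Qi, L. Xie, and H. Zhang, "Optimal local and remote controls of multiple systems with multiplicative noises and unreliable uplink channels," arXiv:2007.15158, 2020.

[2] S. M. Asghari, Y. Ouyang, and A. Nayyar, "Optimal local and remote controllers with unreliable uplink channels," *IEEE Trans. Autom. Control*, vol. 64, 2019; arXiv:1611.07175.

[3] Y. Ouyang, S. M. Asghari, and A. Nayyar, "Optimal infinite horizon decentralized networked controllers with unreliable communication," arXiv:1806.06497, 2018.

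[4] M. Afshari and A. Mahajan, "Optimal local and remote controllers with unreliable uplink channels: An elementary proof," arXiv:1911.01473, 2019.

[5] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, 1968.

[6] Y.-C. Ho and K.-C. Chu, "Team decision theory and information structures in optimal control problems, Part I," *IEEE Trans. Autom. Control*, vol. 17, 1972.

[7] A. Lamperski and L. Lessard, "Optimal decentralized state-feedback control with sparsity and delays," *Automatica*, vol. 58, 2015.

[8] N. Matni, A. Lamperski, and J. C. Doyle, "Optimal two player LQR state feedback with varying delay," arXiv:1403.7790, 2014.

[9] S.-H. Wang and E. J. Davison, "On the stabilization of decentralized control systems," *IEEE Trans. Autom. Control*, vol. 18, 1973.

[10] H. Kobayashi, H. Hanafusa, and T. Yoshikawa, "Controllability under decentralized information structure," *IEEE Trans. Autom. Control*, vol. 23, 1978.

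[11] B. D. O. Anderson and J. B. Moore, "Time-varying feedback laws for decentralized control," *IEEE Trans. Autom. Control*, vol. 26, 1981.

[12] S. Y. Park and A. Sahai, "Network coding meets decentralized control: Network linearization and capacity-stabilizability equivalence," arXiv:1308.5045, 2013.

[13] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[14] G. Chen and D. Gündüz, "The control plant as a communication channel: Implicit communication for decentralized LQG control," arXiv:2605.01903, 2026.

[15] J.-M. Bismut, "An example of interaction between information and control: The transparency of a game," *IEEE Trans. Autom. Control*, vol. 18, 1973.

[16] N. R. Sandell and M. Athans, "Solution of some nonclassical LQG stochastic decision problems," *IEEE Trans. Autom. Control*, vol. 19, 1974.

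[17] T. Philosof, R. Zamir, U. Erez, and A. J. Khisti, "Lattice strategies for the dirty multiple access channel," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[18] M. Athans, R. Ku, and S. B. Gershwin, "The uncertainty threshold principle: Some fundamental limitations of optimal decision making under dynamic uncertainty," *IEEE Trans. Autom. Control*, vol. 22, 1977.

[19] W. L. De Koning, "Compensatability and optimal compensation of systems with white parameters," *IEEE Trans. Autom. Control*, vol. 37, 1992.

[20] J. Ding, Y. Peres, G. Ranade, and A. Zhai, "When multiplicative noise stymies control," arXiv:1612.03239, 2016.

[21] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.
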